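# Summing long vectors over time-varying networks with optimal logarithmic overhead: application to regression of distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize a function of sums over a network, the agents must add up long vectors. We determine the cost of this operation when the network changes unpredictably. Each of $m$ labelled agents holds $n$ integers of $b\ge\log m$ bits. In every time slot it broadcasts a message of fixed length, without knowing who will hear it. Local computation is free. We first make the usual assumptions of consensus-based optimization, namely uniform strong connectivity and doubly stochastic weights, with fixed and known constants. We show that $\Theta(nb\log m)$ bits per agent are then necessary and sufficient to compute the sum, provided $nb\ge m^2\log m$. The earlier upper bounds known to us are at least linear in $m$. Our algorithm is deterministic, and the lower bound covers all randomized algorithms. Without the weights, the same order holds as $n\to\infty$ for each $m$, and $O(nb\log^2m)$ bits suffice when $nb\ge m^3\log m$. As an application, we obtain matching bounds for high-accuracy least squares with one predictor per agent, nearly orthonormal predictors and sufficiently many samples.

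**Keywords:** distributed optimization; time-varying networks; communication complexity; distributed regression

**AMS Subject Classification:** 90C25; 68W15; 68Q11

## 1. Introduction

We study how much the agents of a time-varying network must transmit in order to learn the sum of their vectors. The question arises from the work of Sundhar Ram, Nedić and Veeravalli [15], who minimize a function of sums by tracking the inner sums with consensus steps. In their application to vertically distributed regression, the tracked vector has one coordinate for each sample, and every agent transmits it in every slot. They prove convergence and ask for finite-time performance bounds. With many samples, the running time is governed by bandwidth. It is therefore important to know how the number of bits sent by an agent must grow with the number $m$ of agents.

On a fixed and known graph this number need not grow, since partial sums can be pipelined along trees. See [17] for recent near-optimal optimization methods built on such pipelines. On a time-varying graph, no tree need last for more than one slot. Consensus with doubly stochastic weights takes on the order of $m^2$ slots in the worst case [14], and the general bounds for push-sum on directed graphs are exponential in $m$ [13]. Any method that sends a whole vector in each slot pays a factor of at least $m-1$ on a directed cycle.

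The literature on dynamic networks [11] counts bits explicitly. Network coding delivers one long vector to all agents with constant overhead [7,8]. Delivering all $m$ vectors and then adding them again costs a factor of order $m$. Sublinear-time aggregation is possible when a connected spanning subgraph of small diameter persists for long periods [10]. For arbitrary changes, we know of no earlier exact summation algorithm with overhead $o(m)$.

We show that the optimal overhead for long vectors is of order $\log m$. The agents are assumed to have labels and to know the network constants, and their local computation is unrestricted. The paper makes three contributions.

First, under the connectivity and weight assumptions of [15], we give a deterministic algorithm with overhead $O(\log m)$ for vectors of at least $m^2\log m$ bits. Without the weights, we obtain $O(\log^2m)$ for vectors of at least $m^3\log m$ bits, and $O(\log m)$ in the limit of long vectors. The main idea is to mix the data by a linear code and to decide afterwards, when the graphs are known, where the additions take place.

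Second, we prove that every algorithm has overhead $\Omega(\log m)$, even if each graph is a directed cycle. Summation is thus strictly more expensive than dissemination. Bounds based on a single cut, such as those in [4], give only a constant here. Our argument adds the contributions of $\log m$ nested families of cuts.

Third, we combine the algorithm with tracking. Under the assumptions of [15], this determines the cost of high-accuracy vertical least squares with many samples and nearly orthonormal predictors.

Section 2 states the problem and the algorithm, Section 3 lists the assumptions, and Section 4 provides the coding lemma. The matching bounds are proved in Section 5. We remove the weight assumption in Section 6, treat regression in Section 7, and close with open questions in Section 8.

## 2. Problem and algorithm

Let $V=\{1,\dots,m\}$ be the set of agents, with $m\ge2$. Logarithms are to base 2, and $\lambda=\lceil\log m\rceil$. The problems in [15, Section 6.1] have the form

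$$\text{minimize}\quad\sum_{j=1}^n g_j\Big(\sum_{i=1}^m h_{i,j}(x)\Big)\qquad\text{subject to}\quad x\in X,\tag{1}$$

where the functions $h_{i,j}$ are private to agent $i$. A gradient at a common point requires two sums over the network, one of the inner values and one of the agents' terms in the chain rule.

We therefore study the *summation problem*. Agent $i$ holds $z_i\in\{0,\dots,2^b-1\}^n$, where $b\ge\log m$, and every agent must output $\sum_i z_i$. This is itself an instance of (1), with $X=\mathbb R^n$, $g_j(s)=s^2$ and $h_{i,j}(x)=x_j/m-z_{i,j}$.

In slot $k$, every agent chooses a message of $B$ bits, using its data and what it has received so far. A directed graph $G_k$ then determines who hears whom. A receiver learns the labels of the agents that it hears. If an algorithm finishes in $T$ slots for all admissible data and graphs, its *cost* is $BT$ bits per agent. Its *overhead* is $BT/(nb)$.

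We first pass to a finite field. Fix a prime $p$ with $2^{B-1}<p<2^B$, and call an element of $\mathbb F_p$ a *symbol*. Cut each entry of $z_i$ into at most $2b/\lambda$ digits of $\lambda$ bits. Reserve $2\lambda$ bits for each digit, so that adding $m$ digits causes no carry. If $B\ge4\lambda$, then $B-1$ bits hold at least $B/(4\lambda)$ digits. It thus suffices to add vectors of

$$W=\lceil 8nb/B\rceil\tag{2}$$

symbols over $\mathbb F_p$.

The algorithm has integer parameters $w\ge m$ and $N\ge m$. It treats the $W$ positions in batches of $w$, padding the last batch with zeros. Let $\sigma\in\mathbb F_p^w$ be the sum for the current batch. Agent $i$ holds a vector $y_i$ of $\mu_i$ symbols, and the algorithm maintains

$$\sigma=\sum_{i=1}^m\Lambda_i y_i.\tag{3}$$

The numbers $\mu_i$ and the matrices $\Lambda_i$ are known to everyone. We write $\mu(S)=\sum_{i\in S}\mu_i$ and $M=\mu(V)$. Initially $y_i$ is the agent's own batch, $\Lambda_i=I$ and $M=mw$. While $M\ge256w$, the agents perform a *stage*, which has three steps.

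1. **Mixing.** For $N$ slots, every agent broadcasts linear combinations of its symbols and of the messages it has received during this step. The coefficients come from a fixed table.

2. **Disclosure.** The agents tell one another whom they heard during mixing. Each can then express every message as a linear form in $y=(y_1,\dots,y_m)$. For $D\subseteq V$, let $\operatorname{rk}(D)$ be the rank of the forms held or received by members of $D$.

3. **Contraction.** By a common rule, the agents choose a set $D$ of *collectors* that maximizes $\operatorname{rk}(D)-w|D|$. They also choose $M-\operatorname{rk}(D)$ coordinates of $y$ that complete the collectors' forms to a spanning set. Then $\sigma$ is a linear function of these coordinates plus one term for each collector, namely a linear function of what that collector knows. Each collector evaluates its term, which has $w$ symbols. These terms and the chosen coordinates become the new holdings.

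Contraction needs no communication and preserves (3). It replaces $M$ by

$$M'=\min_{D\subseteq V}\{M-\operatorname{rk}(D)+w|D|\}\le M.\tag{4}$$

Once $M<256w$, all remaining symbols are delivered to all agents, who evaluate (3). Section 4 supplies the table and the delivery procedure.

## 3. Assumptions

We use the network conditions of [15].

**Assumption 3.1** *For some integer $Q\ge1$, the union of any $Q$ consecutive graphs is strongly connected.*

**Assumption 3.2** *For some $\eta\in(0,1/2]$, each $G_k$ has a doubly stochastic matrix $[a_{i,j}(k)]$ with the following property. For $i\ne j$, we have $a_{i,j}(k)\ge\eta$ if $i$ hears $j$, and $a_{i,j}(k)=0$ otherwise.*

Assumption 3.2 holds, for example, for undirected graphs of bounded degree. The algorithm never uses the weights themselves. Unlike in [15], the agents know $Q$, and they know $\eta$ whenever Assumption 3.2 is imposed. They also know $m$ and their own labels. The graphs are otherwise arbitrary.

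Repeating every message for $Q$ slots makes each graph strongly connected and multiplies the time by $Q$. Averaging the weight matrices shows that Assumption 3.2 survives, with $\eta/Q$ in place of $\eta$. We therefore take $Q=1$ in Section 4 and in the proofs of the summation upper bounds.

## 4. Preliminaries

The list of agents that one agent hears in a slot can be written with $\gamma/m$ bits. Here $\gamma=m^2$ in general, and $\gamma=m\lambda\lfloor1/\eta\rfloor$ under Assumption 3.2. In both cases $\gamma\ge m$, and there are at most $2^\gamma$ admissible graphs.

Number the slots of a mixing step $t=1,\dots,N$. For $S\subseteq S'$, let $\kappa_t(S,S')$ be the number of agents of $S$ that are heard outside $S'$ in slot $t$. Define

$$F(D)=\min\Big\{\mu(V\setminus S_0)+\sum_{t=1}^N\kappa_t(S_{t-1},S_t)\Big\},\tag{5}$$

where the minimum is over all *chains* $S_0\subseteq S_1\subseteq\dots\subseteq S_N\subseteq V\setminus D$. This is the minimum cut, in space and time, between the symbols and $D$.

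The next lemma says that one table nearly attains all these cuts. It is a variant of known results on random linear coding [3,9]. The proof follows Haeupler's analysis [7], and derandomization by a union bound appears in [8].

**Lemma 4.1** *Let $0<\delta\le1/2$, $B\ge4\gamma/\delta$ and $N\ge m$. For every $\mu$, there is a table such that the following hold for every sequence of $N$ admissible strongly connected graphs.*

(a) $\operatorname{rk}(D)\ge F(D)-\delta N$ *for all $D\subseteq V$.*

(b) *If $N\ge2(M+m)$, then $\operatorname{rk}(\{i\})=M$ for every $i$. Moreover, given a further $\lambda+1$ steps of the kind described below, no knowledge of the graphs is needed for decoding.*

We shall not need the last sentence of (b), because a direct argument gives decoding without knowledge of the graphs. We state that version separately, and it is the one that we prove and use.

(b′) *If $N\ge2(M+m)$, and the messages are arbitrary functions chosen in advance rather than linear ones, then every agent can be made to recover all $M$ symbols without knowing the graphs, using $2N$ slots.*

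*Proof of (a) and (b′)* For (a), choose the coefficients independently and uniformly. There is one for each agent, each slot, and each symbol that the agent could have by then. Fix the graphs and a vector $y\in\mathbb F_p^M$, and let $S_t$ be the set of agents that have a nonzero symbol after slot $t$.

Given the past, the agents of $S_{t-1}$ send independent uniform symbols. Those heard outside $S_t$ must have sent zero. Hence a given chain occurs with probability at most $p^{-\sum_t\kappa_t(S_{t-1},S_t)}$. All forms known to $D$ vanish at $y$ exactly when $S_N\cap D=\emptyset$. There are at most $(N+2)^m$ chains, and at most $p^{\mu(S_0)}$ vectors $y$ have a given $S_0$. Therefore

$$\mathsf E\,p^{M-\operatorname{rk}(D)}\le(N+2)^m p^{M-F(D)}.$$

By Markov's inequality, (a) fails for given graphs and a given $D$ with probability at most $(N+2)^mp^{-\delta N}$. The total failure probability is at most

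$$2^{\gamma N}\,2^m(N+2)^m p^{-\delta N}\le2^{3\gamma N}p^{-\delta N}<1.$$

For (b′), put $N'=2N$. Define the *view* of an agent as its initial symbols together with the labelled messages that it has received. Let its message in each slot be an independent, uniformly random function of its view, with values in $\mathbb F_p$. Compare two executions with different vectors $y\ne y'$ and arbitrary admissible graph sequences. Let $S_t$ be the set of agents whose two views differ after slot $t$. This is a chain, and $S_0\ne\emptyset$.

If $S_{t-1}\ne V$, some agent of $S_{t-1}$ is heard outside $S_{t-1}$ in the first execution. Then $S_t=S_{t-1}$ requires its two messages to agree, which has conditional probability $1/p$. If $S_{N'}\ne V$, the chain stands still in at least $N'-m$ slots. This has probability at most $2^{N'}p^{-(N'-m)}$. There are at most $p^{2M}2^{2\gamma N'}$ pairs of executions, and $2M+m\le N'/2$. The total failure probability is at most

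$$2^{(2\gamma+1)N'}p^{-N'/2}<1,$$

because $B\ge8\gamma$. Hence, for some choice of functions, the final view of every agent determines $y$. ■

Only (a) and (b′) are claimed and used in what follows. The agents take the first suitable table, and the first suitable functions, in a fixed enumeration.

By (b′), any $M$ symbols with commonly known owners can be delivered to everyone in $4(M+m)$ slots. In the disclosure step, each agent's lists have $N\gamma/m$ bits. Since $B-1\ge4\gamma$, all lists together occupy at most $N/4+m$ symbols. We will always have $N\ge8m$, so disclosure takes at most $N+8m\le2N$ slots. For convenience we pad every stage to exactly $7N$ slots. The final delivery for a batch takes at most $1028w$ slots.

We also use Fano's inequality. If a random variable $\sigma$ takes at most $2^R$ values and can be guessed from $Y$ with error probability $\xi$, then $H(\sigma\mid Y)\le1+\xi R$, where $H$ denotes entropy.

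## 5. Algorithm complexity

### 5.1 Upper bound

We begin with the intuition. Mixing can scatter an agent's symbols among many collectors, none of which can decode them. Since the target is linear, this does no harm: each collector evaluates its own share. By (4), we only need a small set whose joint knowledge is large.

**Lemma 5.1** *Let Assumptions 3.1 and 3.2 hold with $Q=1$. If $M\ge16w$ and $N\ge32w/\eta$, then there is a set $D$ with $w|D|\le M/8$ and $F(D)\ge M/2-m$.*

*Proof* For each $t$, fix a spanning tree of the undirected graph underlying $G_t$. Let $e_t(S)$ be the number of its edges between $S$ and $V\setminus S$. In a doubly stochastic matrix, the weight leaving a set equals the weight entering it, so each is at least $\eta e_t(S)/2$. Using the column sums and then the row sums, we obtain for every chain

$$\kappa_t(S_{t-1},S_t)\ge\sum_{j\in S_{t-1}}\sum_{i\notin S_t}a_{i,j}(t)\ge\frac\eta2e_t(S_{t-1})-|S_t\setminus S_{t-1}|.\tag{6}$$

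Take a closed walk that traverses each tree edge once in each direction. Arrange the $M$ symbols in a cycle, in the order in which this walk first visits their owners. The walk leaves $S$ exactly $e_t(S)$ times. Hence, if some symbol is held outside $S$, the symbols held in $S$ form at most $e_t(S)$ maximal runs.

Sample $\lfloor M/(8w)\rfloor\ge M/(16w)$ symbols independently and uniformly, and let $D$ be the set of their owners. Call a symbol *covered at time $t$* if one of the $16w$ positions that start with it in the $t$th cycle is sampled. This has probability at least $1-e^{-1}>1/2$. Writing $c_t$ for the number of covered symbols, we can fix a sample with $\frac1N\sum_tc_t\ge M/2$.

If $S\cap D=\emptyset$, a covered symbol held in $S$ is among the last $16w$ symbols of its run. Thus

$$c_t\le\mu(V\setminus S)+16w\,e_t(S).$$

Since $\eta/2\ge16w/N$ and $S_0\subseteq S_{t-1}$, inequality (6) shows that the value of any chain in (5) is at least

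$$\frac1N\sum_{t=1}^N\big[\mu(V\setminus S_{t-1})+16w\,e_t(S_{t-1})\big]-m\ge\frac M2-m.\qquad■$$

**Theorem 5.2** *Let Assumptions 3.1 and 3.2 hold, and let $B\ge132\,Q^2\eta^{-2}m\lambda$. A deterministic algorithm solves the summation problem in*

$$T=O\Big(\frac{Q^2}{\eta}\Big(\frac{nb}B+m\Big)\log m\Big)$$

*slots, with an absolute implied constant.*

*Proof* Let $Q=1$. Take $w=m$, $N=\lceil32m/\eta\rceil$ and $\delta=\eta/33$, so that $\delta N\le m$ and $B\ge4\gamma/\delta$. While $M\ge256m$, relation (4) and Lemmas 4.1(a) and 5.1 give

$$M'\le M-(M/2-2m)+M/8\le3M/4.$$

A batch therefore takes $O(\log m)$ stages of $O(m/\eta)$ slots each. There are $\lceil W/m\rceil$ batches. The claim follows from (2) and the reduction in Section 3. ■

### 5.2 Lower bound

We construct a random network in which an agent cannot tell which of $\log m$ nested cuts its message will cross. The entropy argument is related to the converses for priority encoding [1] and for broadcast channels with delayed state information [12].

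Let $L=\lfloor\log m\rfloor$. Split $V$ into $2^L$ nonempty *clusters* of level 0, each with a fixed internal order. Join the clusters of level $j$ in fixed pairs of *siblings* to form those of level $j+1$. There are $k_j=2^{L-j}$ clusters of level $j$.

A slot is *active* if its number is a multiple of $Q$. The other slots have no edges. In an active slot, each cluster of positive level tosses a fair coin to decide which of its two halves comes last. This orders all the agents. Each is heard by the next, and the last is heard by the first. Assumption 3.1 holds, and so does Assumption 3.2 with $\eta=1/2$. Only the last agent of a cluster can be heard outside it.

Let $\Gamma$ denote all the coins. Let $Y_j^t$ list the messages of the last agents of the level-$j$ clusters in the $t$th active slot, and put $Y_j=(Y_j^t)_t$.

**Lemma 5.3** *Run a deterministic algorithm for $T$ slots on this network. Let the data $z_i$ be uniform on an abelian group of order $2^R$, independent of each other and of $\Gamma$. Put $\sigma_A=\sum_{i\in A}z_i$.*

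(a) *Given $(Y_j,\Gamma)$, the data of different level-$j$ clusters are independent. Each agent's output is a function of $(Y_j,\Gamma)$ and the data of its level-$j$ cluster.*

(b) *Suppose that $H(\sigma_A\mid\sigma_{A\cup A'},Y_j,\Gamma)\le R-\Delta$ for all $j<L$ and all siblings $A,A'$ of level $j$. Then $BT\ge QL\Delta/2$.*

*Proof* Fix $\Gamma$ and a value $\zeta$ of $Y_j$. A cluster can be simulated from its own data, with its incoming messages read from $\zeta$. By induction on time, $Y_j=\zeta$ exactly when every cluster's simulation reproduces its own part of $\zeta$. This event is a product of conditions on the separate clusters, which proves (a).

For (b), let $\Sigma_j$ list the sums of the level-$j$ clusters. We first show that

$$H(Y_{j+1}\mid\Sigma_{j+1},\Gamma)\ge\tfrac12H(Y_j\mid\Sigma_{j+1},\Gamma).\tag{7}$$

Fix $t$. Let $c$ be the coins of level $j+1$ in the $t$th active slot, and let $\Gamma'$ be all other coins. Messages are chosen before the current graph is revealed, so $c$ is independent of $(Y_j^{\le t},\Sigma_{j+1},\Gamma')$. The list $Y_{j+1}^t$ is the half of $Y_j^t$ selected by $c$, and reversing all the coins in $c$ selects the other half. Also, $Y_{j+1}^{<t}$ is a function of $(Y_j^{<t},\Gamma)$. Conditioning and subadditivity give

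$$H(Y_{j+1}^t\mid Y_{j+1}^{<t},\Sigma_{j+1},\Gamma)\ge H(Y_{j+1}^t\mid Y_j^{<t},\Sigma_{j+1},\Gamma)\ge\tfrac12H(Y_j^t\mid Y_j^{<t},\Sigma_{j+1},\Gamma).$$

Summing over $t$ proves (7).

Next, $H(\Sigma_j\mid\Sigma_{j+1},\Gamma)=k_{j+1}R$, while the hypothesis gives $H(\Sigma_j\mid\Sigma_{j+1},Y_j,\Gamma)\le k_{j+1}(R-\Delta)$. The conditional mutual information between $Y_j$ and $\Sigma_j$ is therefore at least $k_{j+1}\Delta$. Since $\Sigma_j$ determines $\Sigma_{j+1}$,

$$H(Y_j\mid\Sigma_{j+1},\Gamma)\ge H(Y_j\mid\Sigma_j,\Gamma)+k_{j+1}\Delta.$$

Put $E_j=H(Y_j\mid\Sigma_j,\Gamma)/k_j$. Together with (7), the last inequality gives $E_{j+1}\ge E_j+\Delta/2$. Finally, $E_0\ge0$ and $E_L\le BT/Q$, because $Y_L$ contains one message per active slot. ■

**Theorem 5.4** *Suppose that a randomized algorithm solves the summation problem in $T$ slots with probability at least $1-\xi$, for every input and every graph sequence satisfying Assumptions 3.1 and 3.2. Then, for any message length $B$,*

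$$BT\ge\frac Q2\lfloor\log m\rfloor\big((1-\xi)nb-1\big).$$

*This holds even if the agents share random bits and know all past graphs.*

*Proof* Use the random network with uniform data, regarded as elements of $(\mathbb Z/2^b\mathbb Z)^n$. Fix the algorithm's random bits so that its average error is at most $\xi$. Knowledge of past graphs does not affect the proof of Lemma 5.3.

Let $A$ be a cluster of level $j<L$. By Lemma 5.3(a), the outputs outside $A$ are determined by $(Y_j,\Gamma)$ and the data outside $A$. These therefore determine $\sigma_A$, with error probability at most $\xi$. By Fano's inequality and the conditional independence in Lemma 5.3(a), we have $H(\sigma_A\mid Y_j,\Gamma)\le1+\xi nb$. Apply Lemma 5.3(b) with $R=nb$ and $\Delta=(1-\xi)nb-1$. ■

Taking the smallest permitted $B$ in Theorem 5.2 gives our main result.

**Corollary 5.5** *Let Assumptions 3.1 and 3.2 hold with fixed $Q$ and $\eta$, and let $nb\ge m^2\log m$. The least cost of summation is $\Theta(nb\log m)$ bits per agent, both for deterministic algorithms and for randomized algorithms with error probability $1/3$.*

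## 6. Extensions

We now drop Assumption 3.2, so the graphs may be unbalanced and have arbitrary degrees. Randomly chosen collectors no longer suffice. Choosing them becomes a time-varying relative of the source location problem in [2].

Along with $F$, we use the minimum over constant chains,

$$\bar F(D)=\min_{S\subseteq V\setminus D}\Big\{\mu(V\setminus S)+\sum_{t=1}^N\kappa_t(S,S)\Big\}.$$

The following lemma is proved in the appendix.

**Lemma 6.1** *Let every graph be strongly connected, and let $w\ge m$ and $M\ge256w$.*

(a) *If $N=2304\lambda w$, then some $D$ satisfies $F(D)\ge\max\{M/2,\ 8w|D|\}$.*

(b) *If $N=2304w$, then some $D$ satisfies $\bar F(D)\ge\max\{M/2,\ 8w|D|\}$.*

### 6.1 Extension I: vectors of polynomial length

**Theorem 6.2** *Let Assumption 3.1 hold, and let $B\ge9216\,m^2\lambda$. A deterministic algorithm solves the summation problem in $O(Q(nb/B+m)\log^2m)$ slots.*

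*Proof* Take $w=m$, $N=2304\lambda m$ and $\delta=1/(2304\lambda)$. By (4) and Lemmas 4.1(a) and 6.1(a),

$$M'\le M-\tfrac78F(D)+w\le3M/4.$$

Each batch takes $O(\log m)$ stages of $O(m\log m)$ slots. ■

### 6.2 Extension II: the limit of long vectors

The extra logarithm in Theorem 6.2 comes from the order in which the graphs appear. We remove it by working at many time scales at once. At most scales, the cuts have nearly the same averages over successive intervals. This kind of variance argument is standard; compare the local repetition lemma in [6].

**Theorem 6.3** *There are an absolute constant $C$ and constants $C_m$, depending only on $m$, with the following property. Under Assumption 3.1 and for $B\ge C_m$, a deterministic algorithm solves the summation problem in at most $CQ(nb/B)\log m+C_mQ$ slots.*

*Proof* Let $K=252\,m^32^m$. For $j=0,\dots,K$, divide time into consecutive *blocks* of length $\ell_j=1152(14m)^j$. A block of level $j\ge1$ has $14m$ children of level $j-1$.

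Split each message into $K$ channels of $B'=\lfloor B/K\rfloor\ge9216m^2$ bits. There are $W'=\lceil8nb/B'\rceil$ positions to be summed. Channel $j$ runs the algorithm with

$$w_j=m(14m)^{j-1},\qquad N_j=2304w_j=\ell_j/7,\qquad\delta=1/2304.$$

It uses each level-$j$ block for one stage or for the final delivery of a batch. Mixing occupies the first $2m$ children. A free channel takes the next $w_j$ unassigned positions, with ties resolved by channel number. All agents can follow this schedule.

For a block $I$, let $\bar\kappa_I\in[0,m]^{2^m}$ have coordinates $|I|^{-1}\sum_{t\in I}\kappa_t(S,S)$, indexed by $S\subseteq V$. Call $I$ *good* if $\|\bar\kappa_{I'}-\bar\kappa_I\|_\infty\le1/3$ for each child $I'$.

We first count the good blocks. Within one block of level $K$, let $v_j$ be the average of $\|\bar\kappa_I\|_2^2$ over the blocks of level $j$. Let $f_j$ be the fraction of these blocks that are not good. A block's vector is the mean of its children's vectors, so

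$$v_{j-1}-v_j\ge\frac{f_j}{9\cdot14m}.$$

Since $v_0\le m^22^m$, we obtain $\sum_{j=1}^Kf_j\le K/2$.

We next show that a stage in a good block makes progress. For $S\ne\emptyset,V$, the corresponding coordinate of $\bar\kappa_I$ is at least 1. Its values on any two children thus differ by a factor of at most 2. Any chain in (5) stands still throughout at least $m$ of the $2m$ mixing children. If it equals $S$ on such a child $I'$, then

$$\frac{\mu(V\setminus S_0)}m+\sum_{t\in I'}\kappa_t(S,S)\ge\frac1{4m}\Big(\mu(V\setminus S)+\sum_{t=1}^{N_j}\kappa_t(S,S)\Big)\ge\frac{\bar F(D)}{4m}.$$

Adding $m$ such inequalities gives $F(D)\ge\bar F(D)/4$. By (4) and Lemmas 4.1(a) and 6.1(b),

$$M'\le M-\bar F(D)/8+w_j\le19M/20.$$

Other stages never increase $M$. Hence a batch occupies at most $g=O(\log m)$ good blocks.

Suppose that positions remain unassigned after $T'$ slots, where $T'$ is a multiple of $\ell_K$. The good blocks so far have total length at least $KT'/2$ over all channels. Since $w_j=\ell_j/16128$, at least $KT'/(32256g)$ positions have been assigned. Therefore

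$$T'=O(gW'/K)=O((nb/B+1)\log m).$$

At the first multiple of $\ell_K$ at which all positions are assigned, deliver all symbols of the unfinished batches directly. The additional time depends only on $m$. ■

By Theorems 5.4 and 6.3, under Assumption 3.1 alone, the lower and upper limits of the optimal deterministic overhead as $n\to\infty$ both lie between $\frac Q2\lfloor\log m\rfloor$ and $CQ\log m$.

## 7. Application to distributed regression

We consider the linear case of the vertical regression problem in [15, Section 7.2]. Agent $i$ holds the samples $u^{(i)}\in\mathbb R^n$ of one predictor, and all agents know the response $r\in\mathbb R^n$. With $U=[u^{(1)}\cdots u^{(m)}]$, the least squares estimate is

$$x^*=\arg\min_{x\in\mathbb R^m}\|r-Ux\|^2.\tag{8}$$

We assume that $\|r\|\le1$ and $\|U^{\mathrm T}U-I\|\le\rho$ for a known $\rho<1$. Norms are Euclidean or spectral. Every agent must output a vector within distance $\epsilon$ of $x^*$.

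**Theorem 7.1** *Let Assumptions 3.1 and 3.2 hold with fixed $Q$ and $\eta$. Let $n\ge\max\{m^2,16\}$, $1/n\le\rho\le1-1/n$ and $0<\epsilon\le n^{-20}$.*

(a) *A deterministic algorithm with messages of $O(m\log m)$ bits solves (8) at cost*

$$O\Big(n\log m\,\log\frac1\epsilon\cdot\frac{\log n}{\log(1/\rho)}\Big).$$

(b) *Every randomized algorithm that succeeds with probability at least $2/3$ on all these instances has cost $\Omega(n\log m\,\log(1/\epsilon))$.*

*If in addition $\rho\le n^{-c}$ for a fixed $c>0$, the least cost is $\Theta(n\log m\,\log(1/\epsilon))$.*

The last condition is typical of independent, normalized Gaussian predictors, for which $\rho$ is of order $\sqrt{m/n}\le n^{-1/4}$.

### 7.1 Tracking the fitted values

*Proof of (a)* We track $Ux$ through its increments, as in [15], and quantize them on a shrinking grid, as in [16]. Let $\theta=\sqrt\rho$ and $\beta_k=\theta^k/(2n^2)$. Start from $x^0=0$, $v_i^0=0$ and $s^0=0$. For $k\ge1$, set

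$$\begin{aligned}
x_i^k&=x_i^{k-1}+\langle u^{(i)},r-s^{k-1}\rangle,\\
z_i^k&=\operatorname{round}\big((x_i^ku^{(i)}-v_i^{k-1})/\beta_k\big),\\
v_i^k&=v_i^{k-1}+\beta_kz_i^k,\qquad s^k=s^{k-1}+\beta_k\sum_iz_i^k.
\end{aligned}$$

Only the last sum requires communication. We have $s^k=\sum_iv_i^k$ and $\|v_i^k-x_i^ku^{(i)}\|_\infty\le\beta_k/2$. Since $\|U\|\le\sqrt2$ and $m\le\sqrt n$, the normal equations give

$$\|x^{k+1}-x^*\|\le\rho\|x^k-x^*\|+n\beta_k.$$

Also, $\|x^*\|\le(1-\rho)^{-1/2}\le\sqrt n$ and $\theta-\rho\ge n^{-3/2}/2$. By induction, $\|x^k-x^*\|\le\sqrt n\,\theta^k$. Consequently,

$$\|z_i^k\|_\infty\le\frac{2\sqrt{2n}\,\theta^{k-1}+\beta_{k-1}/2}{\beta_k}+\frac12=O(n^3).$$

After a common shift, each iteration is a summation with $b=O(\log n)$. By Theorem 5.2 it costs $O(n\log n\log m)$. Accuracy $\epsilon/2$ takes $O(\log(1/\epsilon)/\log(1/\rho))$ iterations. One more summation, of length $m$ and with $b=O(\log(1/\epsilon))$, publishes the rounded coefficients within the stated cost. ■

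### 7.2 Optimality

The output of (8) is much shorter than the data, so Theorem 5.4 does not apply directly. We combine Lemma 5.3 with the inner product estimate known as Lindsey's lemma, as used in [5].

*Proof of (b)* Choose a prime $p$ between $\epsilon^{-1/10}/2$ and $\epsilon^{-1/10}$. Then $p\ge128$. Let the $z_i$ be independent and uniform in $\{0,\dots,p-1\}^{n-m}$, and let $G$ be their Gram matrix over the reals. With $\alpha=(np)^{-3}$, put

$$u^{(i)}=(\alpha z_i,\ e_i),\qquad r=(0,\ \mathbf 1/m),$$

where $e_i$ is the $i$th unit vector of $\mathbb R^m$. Since $\|G\|\le n^2p^2$, the matrix $U^{\mathrm T}U=I+\alpha^2G$ is admissible. Moreover, $x^*=(I+\alpha^2G)^{-1}\mathbf 1/m$, so

$$\Big|\,m\alpha^{-2}(1-\mathbf 1^{\mathrm T}x^*)-\Big\|\sum_iz_i\Big\|^2\Big|\le\alpha^2m\|G\|^2<\frac14.$$

An error $\epsilon$ in $x^*$ changes the first term by at most $m^{3/2}\alpha^{-2}\epsilon\le n^7\epsilon^{2/5}\le1/n$. Hence, by rounding, the agents compute $\|\sum_iz_i\|^2$ modulo $p$ with probability at least $2/3$. Fix the algorithm's random bits so that this holds on average over the data and the random network of Section 5.2.

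We now work in $\mathbb F_p^{n-m}$, so that $R=(n-m)\log p\ge56$. Let $A,A'$ be siblings of level $j$. Given $(Y_j,\Gamma)$, call a value of $\sigma_A$ *heavy* if its conditional probability exceeds $2^{-R/2-3}$, and *light* otherwise. Do the same for $\sigma_{A'}$.

Condition also on the data outside $A\cup A'$. By Lemma 5.3(a), this leaves the conditional laws of the two clusters unchanged and independent. Expanding the squared norm, we see that a correct output at a fixed agent of $A$ implies

$$2\langle\sigma_A,\sigma_{A'}\rangle=\varphi+\varphi',\tag{9}$$

where $\varphi$ depends only on the data of $A$ and $\varphi'$ only on those of $A'$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. By independence,

$$\mathsf E\big[\chi(2\langle\sigma_A,\sigma_{A'}\rangle-\varphi-\varphi');\ \text{both sums light}\big]=\sum_{s,s'}f(s)f'(s')\chi(2\langle s,s'\rangle).$$

Here $|f(s)|$ is at most the conditional probability that $\sigma_A=s$, and $f$ vanishes at heavy values. Thus $\|f\|^2\le2^{-R/2-3}$, and likewise for $f'$. The matrix $[\chi(2\langle s,s'\rangle)]$ has orthogonal rows and norm $2^{R/2}$, so the sum has modulus at most $1/8$.

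Averaging over all characters shows that (9) holds with both sums light with probability at most $1/p+1/8\le1/4$. Therefore at least one of the two sums is heavy with probability at least $5/12$.

Given $(\sigma_{A\cup A'},Y_j,\Gamma)$, either sum determines the other. We can describe $\sigma_A$ by first naming a heavy sum, if there is one. We then give one of at most $2^{R/2+3}$ heavy values, or else the full value. Hence

$$H(\sigma_A\mid\sigma_{A\cup A'},Y_j,\Gamma)\le2+R-\tfrac5{12}(R/2-3)\le R-R/10.$$

Lemma 5.3(b) gives $BT\ge QLR/20$. Finally, $R\ge\frac n{40}\log(1/\epsilon)$. ■

## 8. Discussion

For long vectors, unpredictable changes of topology cost a factor of order $\log m$ in bandwidth. The same factor is necessary and sufficient for vertical least squares in the nearly orthonormal regime of Theorem 7.1. The polynomial factors paid by consensus-based tracking are therefore not inherent in these problems.

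Several questions remain. First, our messages are long enough to describe one graph, and we do not know the optimal overhead for messages of $O(\log m)$ bits. Second, the constant $C_m$ in Theorem 6.3 is doubly exponential. Without Assumption 3.2, a gap of one logarithm remains for vectors of polynomial length. Third, we have not economized on local computation or memory. Finally, our algorithm uses labels and the constants $Q$ and $\eta$, none of which the method of [15] needs. It would be useful to know whether logarithmic overhead is possible without them.

## A. Appendix

*Proof of Lemma 6.1* We first prove (a). Put $c=8w$ and $\ell=288c=2304w$. We claim that whenever $F(D)<M/2$, some agent $v$ satisfies $F(D\cup\{v\})\ge F(D)+c$. Since $F(\emptyset)=0$, adding such agents one at a time proves (a). Suppose that the claim fails for some $D$.

**Routes.** Form a flow network with a source, nodes $(i,t)$ for $0\le t\le N$, and nodes $[i,t]$ for $1\le t\le N$. Its arcs are:

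- from the source to $(i,0)$, with capacity $\mu_i$;
- from $(i,t-1)$ to $[i,t]$, with capacity 1;
- from $[i,t]$ to $(j,t)$ whenever $j$ hears $i$ in slot $t$, with infinite capacity;
- from $(i,t-1)$ to $(i,t)$, with infinite capacity.

The minimum cut between the source and $D\times\{N\}$ is $F(D)$. By the max-flow min-cut theorem, we can fix $F(D)$ *routes* that take distinct symbols to $D$. In each slot a route either waits or is carried by a transmission, and each transmission carries at most one route. Call the other symbols *idle*.

For each $v\in V$, take a chain attaining $F(D\cup\{v\})$, and let $X_t^v$ be the complements of its sets. They decrease with $t$ and contain $D\cup\{v\}$. The transmission of $i$ in slot $t$ *enters* $X^v$ if $i\notin X_{t-1}^v$ and it is heard in $X_t^v$. It is *wasted for $v$* if it enters $X^v$ but carries no route into $X_t^v$. A step of a route from $X_{t-1}^v$ to the complement of $X_t^v$ is an *exit* from $X^v$.

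The value $F(D\cup\{v\})$ counts the symbols held in $X_0^v$ and the transmissions that enter $X^v$. Every route ends in $X^v$ and cannot enter it by waiting. A route with $e$ exits therefore accounts for exactly $e+1$ of these items. Let $\mathrm{idle}_v$ count the idle symbols in $X_0^v$, and let $\mathrm{waste}_v$ and $\mathrm{exit}_v$ count wasted transmissions and exits. Then

$$\mathrm{idle}_v+\mathrm{waste}_v+\mathrm{exit}_v=F(D\cup\{v\})-F(D)<c.\tag{A1}$$

**A stable interval.** Let $\tau_t$ be the least total weight of a fractional cover of $V$ by the sets $X_t^v$. It is nondecreasing in $t$, and $\tau_N\le m$. Counting idle symbols with (A1) gives

$$c\tau_0\ge M-F(D)>M/2.\tag{A2}$$

In particular, $\tau_0>16$. Since $N=\lambda\ell$, there are times $t_0$ and $t_1=t_0+\ell$ with $\tau_{t_1}\le2\tau_{t_0}$. Put $\tau=\tau_{t_0}$.

Let $\omega$ be an optimal cover at time $t_1$, so that $\sum_v\omega_v\le2\tau$. By linear programming duality at time $t_0$, there is a measure $\pi$ on $V$ with $\pi(V)=\tau$ and $\pi(X_{t_0}^v)\le1$ for all $v$. For $t_0\le t\le t_1$, define

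$$J(i,t)=\{v:i\in X_t^v\},\qquad J_i=J(i,t_0).$$

The sets $J(i,t)$ decrease with $t$, and $\omega(J(i,t))\ge1$.

**Separated centres.** We have $\sum_i\pi_i\,\omega(J_i)\le2\tau$. Hence the agents with $\omega(J_i)\le4$ have $\pi$-measure at least $\tau/2$. For each such agent $i$,

$$\sum_j\pi_j\,\omega(J_i\cap J_j)=\sum_{v\in J_i}\omega_v\,\pi(X_{t_0}^v)\le4.$$

Thus the agents $j$ with $\omega(J_i\cap J_j)\ge1/2$, which include $i$, have measure at most 8. Greedy selection gives a set $P$ of *centres* with $|P|\ge\tau/16>1$ and $\omega(J_q\cap J_{q'})<1/2$ for distinct $q,q'\in P$.

For a centre $q$ and a node $\alpha=(i,t)$, define

$$\phi_q(\alpha)=\big(\tfrac14-\omega(J(\alpha)\setminus J_q)\big)_+,\qquad\Phi(\alpha)=\sum_{q\in P}\phi_q(\alpha).$$

At most one $\phi_q(\alpha)$ is positive, since otherwise $\omega(J(\alpha))<1$. Hence $0\le\Phi\le1/4$. Also, $\phi_q(i,t)$ is nondecreasing in $t$. It equals $1/4$ when $i=q$, and it vanishes at the other centres.

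Define $d(\alpha,\beta)=\sum_q(\phi_q(\alpha)-\phi_q(\beta))_+$. This satisfies the triangle inequality. Since at most one of its terms is positive,

$$d(\alpha,\beta)\le\omega(J(\beta)\setminus J(\alpha)),\qquad d(\alpha,\beta)=\Phi(\alpha)-\Phi(\beta)+d(\beta,\alpha).\tag{A3}$$

Let $d_{i,t}$ be the maximum of $d((i,t-1),(j,t))$ over the agents $j$ that hear $i$ in slot $t$. We estimate $\mathcal D=\sum_{t_0<t\le t_1}\sum_id_{i,t}$ in two ways.

**Lower estimate.** Fix $t$ and a centre $q$, and take a simple path in $G_t$ from $q$ to another centre. Along it, $\phi_q(\cdot,t-1)$ falls from $1/4$ to 0. On an edge from $i$ to $j$, write the fall as

$$[\phi_q(i,t-1)-\phi_q(j,t)]+[\phi_q(j,t)-\phi_q(j,t-1)].$$

It follows that

$$\frac14\le\sum_{i:\ \phi_q(i,t-1)>0}d_{i,t}+\sum_{j\in V}[\phi_q(j,t)-\phi_q(j,t-1)].$$

Summing over $q$ and $t$ gives

$$\mathcal D\ge(|P|\ell-m)/4.\tag{A4}$$

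**Upper estimate.** Consider a transmission from $\alpha=(i,t-1)$, and let $\beta$ attain $d_{i,t}$. Let $\mathcal W$ be the set of $v$ for which this transmission is wasted. If it carries no route, then $J(\beta)\setminus J(\alpha)\subseteq\mathcal W$, so $d_{i,t}\le\omega(\mathcal W)$.

Suppose that it carries a route to $\beta'$. Then $\mathcal E=J(\alpha)\setminus J(\beta')$ is the set of $v$ for which this step is an exit, and $J(\beta)\setminus J(\beta')\subseteq\mathcal E\cup\mathcal W$. By (A3),

$$d_{i,t}\le d(\alpha,\beta')+d(\beta',\beta)\le\Phi(\alpha)-\Phi(\beta')+2\omega(\mathcal E)+\omega(\mathcal W).$$

For a waiting step from $\alpha$ to $\beta'$, with $\mathcal E$ defined in the same way, (A3) gives $0\le\Phi(\alpha)-\Phi(\beta')+\omega(\mathcal E)$. Add all these inequalities. The values of $\Phi$ telescope along each route, and (A1) yields

$$\mathcal D\le\frac{F(D)}4+\sum_v\omega_v(2\,\mathrm{exit}_v+\mathrm{waste}_v)\le\frac{F(D)}4+4c\tau.\tag{A5}$$

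By (A2), both $m$ and $F(D)$ are smaller than $c\tau$. Combining (A4) and (A5), we obtain

$$\tau\ell/16\le m+F(D)+16c\tau<18c\tau.$$

This contradicts $\ell=288c$ and proves (a).

For (b), identify the nodes $(i,0),\dots,(i,N)$ of the flow network for each $i$. The minimum cut becomes $\bar F(D)$, and a route may now use transmissions in any order of time. The sets $X_t^v$ no longer depend on $t$, so neither do $\tau_t$, $J$ and $\phi_q$. We may therefore take $t_0=0$ and $t_1=N=\ell$. Relations (A1)–(A5) hold by the same arguments, with $\bar F$ in place of $F$, and give the same contradiction. ■
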